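# How Far a General Convex Set Can Extend Beyond the Convex Hull of Its Integer Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Morán showed that a convex set $K\subseteq\mathbb R^n$ with an interior integer point and a polyhedral integer hull $K_I$ stays within bounded distance of $K_I$. We study how far this result can be quantified and freed from polyhedrality. Suppose that $n\ge2$ and that $K_I$ has an interior integer point, and let $S_0,S_1,\ldots=1,2,6,42,1806,\ldots$ be the Sylvester numbers minus one. For maximizing a nonnegative concave function, the worst ratio between the continuous and the integer optimum is exactly $S_n$. For bounded $K$, the least $\gamma$ that guarantees $K\subseteq K_I+\gamma(K_I-K_I)$ lies between $S_{n-1}-1$ and $n^{3n}S_{n-1}$, and hence equals $S_{n-1}^{1+o(1)}$. An unbounded $K$ need not be within bounded distance of $K_I$, but it is within bounded distance of $\rho K_I$ for every $\rho>S_{n-2}$, and this threshold is exact. All three results extend to convex sets with an interior integer point, with constants that necessarily depend on one further parameter.

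## 1 Introduction

The usefulness of a convex relaxation depends on how much larger it is than the convex hull of the feasible solutions. Let $K\subseteq\mathbb R^n$ be convex and let $K_I=\operatorname{conv}(K\cap\mathbb Z^n)$. In general $K_I$ says little about $K$, since $K$ can extend indefinitely between two lattice hyperplanes. An interior integer point changes this. Dey and Morán [6, Proposition 3.2] proved that if $\operatorname{int}(K)\cap\mathbb Z^n\ne\emptyset$ and $K_I$ is a polyhedron, then $K$ is thin and has a rational polyhedral recession cone. Their proof shows that every facet of $K_I$ becomes valid for $K$ after a finite shift, so that $K$ is within bounded distance of $K_I$. This raises two questions. How large can the shift be? And what remains true when $K_I$ is not a polyhedron?

Several earlier results bear on these questions. For convex sets with an interior integer point, a linear function that is bounded above on $K_I$ is bounded above on $K$ [11]. Kocuk and Morán [9] estimate the additive gap for several classes of sets. Conforti, Del Pia, Di Summa, Faenza and Grappe [5, Proposition 10 and Lemma 13] characterize the full-dimensional integral polyhedra for which the shift is bounded over all relaxations. They also bound it by a function of $n$ for facets that have an integer point in their relative interior.

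Closest to our work, Averkov and Schymura [4, Theorem 4.5] consider a lattice polytope with an interior integer point. They confine to a bounded region its *observers*, the integer points that can be added to the polytope without creating any others. Their argument rests on the asymmetry bound $n(2n+1)S_{2n}$ of Averkov, Krümpelmann and Nill [3], which improves one of Pikhurko [12]. Here $S_0=1$ and $S_d=S_{d-1}(S_{d-1}+1)$, so each increase of the index roughly squares the number.

The paper has three parts, and three consecutive terms of this sequence appear in them. We describe the results for $n\ge2$ under the assumption $\operatorname{int}(K_I)\cap\mathbb Z^n\neq\emptyset$. The theorems carry a parameter $q$, and by varying $q$ they cover all convex sets with an interior integer point.

In the first part (Section 2), we show that the worst integrality ratio for nonnegative concave objectives is exactly $S_n$ (Theorem 2.1). This follows from a known Diophantine lemma [1, 2], applied to a pyramid whose apex is an arbitrary real point.

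The second part (Section 3) contains the main result. For linear objectives, the shift divided by the width of $K_I$ is at most $n^{3n}S_{n-1}$, and it can approach $S_{n-1}-1$ (Theorem 3.1 and Corollary 3.1). The same upper bound holds for observers. For large $n$ it is roughly the square root of what the asymmetry of an interior integer point can give, since that asymmetry can be as large as $S_n-1$.

In the third part (Section 4), we show that the bounded distance conclusion of [6] fails for $n\geq3$ if polyhedrality of $K_I$ is weakened to closedness. It is restored by dilating $K_I$ by any factor larger than $S_{n-2}$, and this threshold cannot be lowered (Theorem 4.1).

Section 5 contains some remarks.

## 2 The gap between $K$ and $K_I$ for concave functions

We write $\operatorname{int}$, $\operatorname{bd}$ and $\operatorname{vol}$ for interior, boundary and volume, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. Convex sets need not be closed. Two examples show what to expect.

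**Example 2.1.**

1. For every $L>0$, the integer hull of $\operatorname{conv}\big(([-1,0]\times[0,1])\cup\{(L,\tfrac12)\}\big)$ is the square $[-1,0]\times[0,1]$. So full-dimensionality of $K_I$ gives no control on $K$.
2. Let $K=[0,2]$ and $\varphi(y)=\min\{1-y/2,\,Ny\}$ with $N\geq1$. The maximum of $\varphi$ on $K\cap\mathbb Z$ is $1/2$, while its maximum on $K$ tends to $1$ as $N\to\infty$.

Throughout the paper, $q$ is a positive integer.

**Definition 2.1 (Anchor).** A *$q$-anchor* in $\mathbb R^d$ is a polytope $Q$ with vertices in $\frac1q\mathbb Z^d$ such that $\operatorname{int}(Q)\cap\mathbb Z^d\ne\emptyset$.

A convex set $K$ has an interior integer point if and only if it contains a $q$-anchor for some $q$. It contains a $1$-anchor if and only if $K_I$ has an interior integer point. A linear map $\pi:\mathbb R^n\to\mathbb R^d$ with $\pi(\mathbb Z^n)=\mathbb Z^d$ takes $q$-anchors to $q$-anchors.

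Define
$$S_0=1,\qquad s_d=qS_{d-1}+1,\qquad S_d=s_dS_{d-1}\quad(d\ge1).$$
We suppress the dependence on $q$. For $q=1$ this is the sequence of the introduction. In general $S_d$ is a polynomial in $q$ of degree $2^d-1$, and $S_d\ge2^{2^{d-1}}$ for $d\geq1$. Since $q/s_i=1/S_{i-1}-1/S_i$, we have
$$\sum_{i=1}^d\frac q{s_i}=1-\frac1{S_d}.\tag{1}$$

**Theorem 2.1.** *Let $K\subseteq\mathbb R^n$ be a convex set containing a $q$-anchor $Q$, and let $\varphi:K\to\mathbb R$ be concave, with $\varphi\geq0$ on $Q$. Then*
$$\sup_K\varphi\ \le\ S_n\sup_{K\cap\mathbb Z^n}\varphi .$$
*For all $n,q\geq1$ the constant $S_n$ is best possible, even if $K=Q$ and $\varphi$ is a minimum of $n+1$ rational affine functions.*

The proof uses three lemmas, which are also needed in later sections. The first is a sharp form of a lemma of Hensley [8] and Lagarias and Ziegler [10]. It is due to Averkov [2] for $q=1$ and to Ambro [1, Section 4] in general. We include a proof, whose first half follows an idea of Soundararajan [14].

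**Lemma 2.1** ([1, 2])**.** *Let $b_1,\dots,b_d>0$ satisfy $1-1/S_d<q\sum_ib_i<1$. Then there is a nonzero $m\in\mathbb Z^d_{\ge0}$ such that $m_i<(1+q\sum_jm_j)\,b_i$ for all $i$.*

*Proof.* Assume $b_1\ge\dots\ge b_d$ and put $a_i=1/s_i$. By (1), there is a least $k$ with $\sum_{i\le k}b_i>\sum_{i\le k}a_i$. Then $\sum_{i=j}^k(a_i-b_i)<0$ for $1\le j\le k$. With the convention $1/b_0=0$, summation by parts gives
$$\sum_{i=1}^k\log\frac{a_i}{b_i}\le\sum_{i=1}^k\frac{a_i-b_i}{b_i}=\sum_{j=1}^k\Big(\frac1{b_j}-\frac1{b_{j-1}}\Big)\sum_{i=j}^k(a_i-b_i)<0 .$$
Therefore
$$b_1\cdots b_k>\frac1{S_k}>1-q\sum_{i\le k}b_i>0 .$$
The linear forms $L_i(m)=m_i-qb_i(m_1+\dots+m_k)$, $i\le k$, have determinant $1-q\sum_{i\le k}b_i$. By Minkowski's convex body theorem, some nonzero $m\in\mathbb Z^k$ satisfies $|L_i(m)|<b_i$ for all $i\leq k$. Replacing $m$ by $-m$ if necessary, we may assume $\sum_jm_j\ge0$. Then $m_i>-b_i>-1$, so $m\ge0$. The inequalities $L_i(m)<b_i$ are the required ones, and we set $m_i=0$ for $i>k$. □

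The next proof jumps from one integer point to a better one, as in [8, 12, 3]. The useful feature for us is that $x$ need not be rational and need not belong to $Q$.

**Lemma 2.2.** *Let $Q\subseteq\mathbb R^d$ be a $q$-anchor and let $x\in\mathbb R^d$.*

1. *There are $t\in[1/S_d,1]$ and $p\in Q$ with $tx+(1-t)p\in\mathbb Z^d$.*
2. *For every $\tau\in(0,1/S_d)$ there are $t\in(\tau,1)$ and $p\in\operatorname{int}(Q)$ with $tx+(1-t)p\in\mathbb Z^d$.*

*Proof.* The case $d=0$ is trivial. Let $d\geq1$ and $U=\operatorname{conv}(Q\cup\{x\})$. For $z\in\operatorname{int}(U)$, let $t(z)$ be the largest $t\in[0,1]$ with $z\in tx+(1-t)Q$. We have $t(z)>0$, because $z+\epsilon(z-x)\in U$ for small $\epsilon>0$. The set $\operatorname{int}(U)\cap\mathbb Z^d$ is finite and nonempty. Choose $z$ in it with $t=t(z)$ largest, and write $z=tx+(1-t)p$ with $p\in Q$.

Suppose that $t<1/S_d$. By the definition of $t(z)$, the point $p$ lies in a facet of $Q$. Carathéodory's theorem gives vertices $v_1,\dots,v_k$ of $Q$, with $k\le d$, and numbers $b_i>0$ such that
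$$z=tx+q\sum_{i=1}^kb_iv_i,\qquad q\sum_{i=1}^kb_i=1-t\in(1-1/S_k,\,1).$$
Take $m$ from Lemma 2.1 and let $N=1+q\sum_im_i\ge2$. The point
$$z'=Nz-\sum_im_i\,qv_i=Nt\,x+q\sum_i(Nb_i-m_i)v_i$$
is integer. The coefficients on the right are positive and sum to one. Hence $z'\in\epsilon z+(1-\epsilon)U$ for small $\epsilon>0$, and so $z'\in\operatorname{int}(U)$. But $t(z')\ge Nt>t$, a contradiction. This proves (1.).

For (2.), fix $p^*\in\operatorname{int}(Q)$. Since $z\in\operatorname{int}(U)$, we have $z\in\epsilon p^*+(1-\epsilon)U$ for small $\epsilon>0$. Thus $z=t_0x+(1-t_0)p_0$ with $0\le t_0<1$ and $p_0\in\operatorname{int}(Q)$. Average this representation, with a small positive weight, with the one found in (1.). □

Our examples are built on a simplex of the type introduced in [15, 10]. For $d\ge1$ and an integer $N\ge1$, let
$$\ell(y)=1-\sum_{i=1}^d\frac{q\,y_i}{s_i},\qquad T_d=\{y\in\mathbb R^d\mid y\ge0,\ \ell(y)\ge0\},$$
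$$\varphi_N(y)=\min\{\ell(y),Ny_1,\dots,Ny_d\}.$$

**Lemma 2.3.** *The simplex $T_d$ is a $q$-anchor whose only interior integer point is $\mathbf 1$. The function $\varphi_N$ is concave, is nonnegative on $T_d$, and vanishes on $\operatorname{bd}(T_d)$. Moreover, $\varphi_N(\mathbf 1)=\ell(\mathbf 1)=1/S_d$, and $\max_{T_d}\varphi_N\to1$ as $N\to\infty$.*

*Proof.* The vertices of $T_d$ are $0$ and the points $(s_i/q)e_i$, and $\ell(\mathbf 1)=1/S_d$ by (1). An interior integer point $y\neq\mathbf 1$ would satisfy $y\ge\mathbf 1+e_i$ for some $i$. This gives $\ell(y)\le1/S_d-q/s_i\le0$, which is impossible. For fixed $y\in\operatorname{int}(T_d)$ we have $\varphi_N(y)=\ell(y)$ when $N$ is large, and $\ell(y)\to1=\max_{T_d}\ell$ as $y\to0$. The other assertions are immediate. □

*Proof of Theorem 2.1.* It suffices to consider $x\in K$ with $\varphi(x)\ge0$. Lemma 2.2 gives an integer point $z=tx+(1-t)p\in K$ with $p\in Q$ and $t\geq1/S_n$. By concavity, $\varphi(z)\ge t\varphi(x)\ge\varphi(x)/S_n$. For sharpness, take $K=Q=T_n$ and $\varphi=\varphi_N$, and apply Lemma 2.3. □

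The extremal instances are mixed-integer linear programs with $n$ integer variables and one continuous variable, which represents the value of $\varphi_N$.

## 3 The gap between $K$ and $K_I$ for affine functions

We now turn to pure integer programs with a linear objective. Let $K\subseteq\mathbb R^n$ be convex and let $Q\subseteq K$ be a $q$-anchor. Call an affine function $h$ *normalized* for $(K,Q)$ if
$$0\le h\le1\ \text{ on }Q\qquad\text{and}\qquad h\le1\ \text{ on }K\cap\mathbb Z^n .$$

**Definition 3.1** ($\Gamma(n,q)$)**.** Let $\Gamma(n,q)$ be the supremum of $h(x)$ over all such pairs $(K,Q)$, all normalized $h$, and all $x\in K$.

Theorem 2.1 gives $\Gamma(n,q)\le S_n$, which is about $qS_{n-1}^2$. We show that the true value is smaller by almost a factor $S_{n-1}$.

**Theorem 3.1.** *For all $n\ge2$ and $q\ge1$,*
$$\max\{S_{n-1},\ q(S_{n-1}-1)\}\ \le\ \Gamma(n,q)\ \le\ n^{3n}\,q\,S_{n-1}.$$
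*In particular, $\Gamma(n,1)=S_{n-1}^{1+o(1)}$ as $n\to\infty$, and $\Gamma(n,q)=\Theta(q^{2^{n-1}})$ for fixed $n$.*

For $q=1$ the theorem has a geometric form.

**Corollary 3.1.** *Let $n\geq2$ and $q=1$. Let $\gamma_n$ be the least nonnegative number such that*
$$K\subseteq K_I+\gamma_n(K_I-K_I)$$
*for every bounded convex set $K\subseteq\mathbb R^n$ with $\operatorname{int}(K_I)\cap\mathbb Z^n\ne\emptyset$. Then $\gamma_n=\Gamma(n,1)-1$, and so $S_{n-1}-1\le\gamma_n\le n^{3n}S_{n-1}$.*

*Proof.* Take $Q=K_I$, and rescale each nonconstant affine function so that its range on $K_I$ is $[0,1]$. Comparing support functions gives the inclusion with factor $\Gamma(n,1)-1$.

Conversely, let $h$ be normalized for $(K,Q)$ and let $x\in K$ satisfy $h(x)\ge0$. Then $0\le h\le1$ on the integer hull of $\operatorname{conv}(Q\cup\{x\})$, and this hull contains $Q$. Hence $h(x)\le1+\gamma_n$. □

If $x$ is an observer of a lattice polytope $P$ with an interior integer point, then $\operatorname{conv}(P\cup\{x\})\setminus\{x\}$ is a convex set with integer hull $P$. Passing to its closure gives $x\in P+\gamma_n(P-P)$.

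### 3.1 Lower bound for $\Gamma(n,q)$

**Proposition 3.1 (Lower Bound).** *For $n\geq2$ we have $\Gamma(n,q)\ge\max\{S_{n-1},q(S_{n-1}-1)\}$, even if $K$ is restricted to be a rational polytope.*

*Proof.* Let $T=T_{n-1}$ and $S=S_{n-1}\geq2$. Use coordinates $(y,\eta)\in\mathbb R^{n-1}\times\mathbb R$, and put
$$h(y,\eta)=\frac S{S+1}\big(q\eta+\ell(y)\big),\qquad\theta=\max\Big\{1,\ \frac{q(S-1)}S\Big\}.$$
Let $Q$ be the pyramid with base $\{(y,\eta)\mid y\in T,\ h(y,\eta)=0\}$ and apex $(\mathbf 1,1/q)$. The vertices of the base are $(0,-1/q)$ and the points $((s_i/q)e_i,0)$. We have $h(\mathbf 1,1/q)=1$ and $h(\mathbf 1,0)=1/(S+1)$. Thus $(\mathbf 1,0)\in\operatorname{int}(Q)$, so $Q$ is a $q$-anchor, and $0\le h\le1$ on $Q$.

The rational polytope
$$K^N=\{(y,\eta)\mid y\in T,\ 0\le h(y,\eta)\le\theta S\varphi_N(y)\}$$
contains $Q$. Let $(y,\eta)$ be an integer point of $K^N$. By Lemma 2.3, either $h(y,\eta)=0$, or $y=\mathbf 1$ and $h(y,\eta)\le\theta$. If $\theta>1$, then
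$$h(\mathbf 1,1)=\frac{qS+1}{S+1}>\frac{q(S-1)}S=\theta,$$
so in the second case $\eta\le0$ and $h(y,\eta)\le1/(S+1)$. Hence $h\leq1$ on all integer points of $K^N$, and $h$ is normalized. Finally, $\max_{K^N}h\to\theta S$ as $N\to\infty$. □

For instance, there is a rational polytope in $\mathbb R^7$ whose integer hull has an interior integer point, and which in some direction is more than $10^{13}$ times as wide as that hull.

### 3.2 Upper bound for $\Gamma(n,q)$

To bound $h(x)$, we may replace $K$ by $\operatorname{conv}(Q\cup\{x\})$. So in this subsection $n\ge2$, $Q$ is a $q$-anchor, $K=\operatorname{conv}(Q\cup\{x\})$, $h$ is normalized for $(K,Q)$, and $h(x)\ge0$. In particular, $h\ge0$ on $K$.

The first lemma is where a dimension is saved. It bounds the gap by the volume of a projection of $K$. Its proof uses the fact that $Q$ has vertices on both sides of every hyperplane through an interior integer point.

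**Lemma 3.1.** *Let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the last coordinate. Then*
$$h(x)\le(n+1)\,(n-1)!\;q^n\operatorname{vol}(\pi K).$$

*Proof.* Denote images under $\pi$ by bars, and fix $z\in\operatorname{int}(Q)\cap\mathbb Z^n$. The points $x'\in K$ with $\bar x'\ne\bar z$ are dense in $K$, and replacing $x$ by $x'$ only shrinks $K$. By continuity of $h$, we may therefore assume $\bar x\ne\bar z$.

*Step 1: a simplex in the projection.* The half-line from $\bar x$ through $\bar z$ leaves $\bar Q$ at a point $\bar p$, and
$$\bar z=t\bar x+(1-t)\bar p,\qquad0<t<1 .$$
Choose a facet of $\bar Q$ containing $\bar p$. Choose affinely independent vertices $\bar v_1,\dots,\bar v_{n-1}$ of this facet whose convex hull contains $\bar p$, and lift them to vertices $v_1,\dots,v_{n-1}$ of $Q$.

The points $\bar x$ and $\bar z$ lie strictly on the same side of the facet. So $\Sigma=\operatorname{conv}\{\bar x,\bar v_1,\dots,\bar v_{n-1}\}$ is a full-dimensional simplex. Let $\mu_0,\mu_1,\dots,\mu_{n-1}$ be its barycentric coordinates, regarded as affine functions on $\mathbb R^n$ through $\pi$. Then $\mu_0\ge0$ on $Q$ and $\mu_0(z)=t$.

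Write $\operatorname{Vol}=(n-1)!\,q^{n-1}\operatorname{vol}$ on $\mathbb R^{n-1}$, and put
$$\Delta=\operatorname{Vol}(\bar K),\qquad\delta=\operatorname{Vol}(\operatorname{conv}\{\bar z,\bar v_1,\dots,\bar v_{n-1}\})=t\operatorname{Vol}(\Sigma).$$
The number $\delta$ is a positive integer and $\Sigma\subseteq\bar K$, so
$$1\le\delta\le t\Delta.\tag{2}$$
For $w\in K$, replacing the $i$-th vertex of $\Sigma$ by $\bar w$ gives a possibly degenerate simplex in $\bar K$, whose $\operatorname{Vol}$ is $|\mu_i(w)|\operatorname{Vol}(\Sigma)$. Hence
$$|\mu_i(w)|\le t\Delta/\delta\qquad\text{for all }w\in K.\tag{3}$$

*Step 2: the slope of $h$ along $e_n$.* Let $f$ be the affine function that vanishes at $z,v_1,\dots,v_{n-1}$ and has coefficient $1$ in the last coordinate. For $w\in\frac1q\mathbb Z^n$,
$$\det\big(q(v_1-z),\dots,q(v_{n-1}-z),q(w-z)\big)=\pm\,q\delta f(w)$$
is an integer. Thus $|f(w)|\ge1/(q\delta)$ whenever $f(w)\ne0$.

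Let $\alpha$ be the coefficient of the last coordinate in $h$. The function $h-\alpha f$ does not depend on that coordinate, and it equals $h(v_i)$ at $v_i$. So for some $\kappa\in\mathbb R$,
$$h=\alpha f+\kappa\mu_0+\sum_{i=1}^{n-1}h(v_i)\mu_i .$$
Since $0\le h\le1$ on $Q$, (2) and (3) give
$$|\alpha f(w)+\kappa\mu_0(w)|\le1+(n-1)\,t\Delta/\delta\le n\,t\Delta/\delta\qquad\text{for all }w\in Q.\tag{4}$$
As $z\in\operatorname{int}(Q)$, the function $f$ takes both signs on the vertices of $Q$. Choose a vertex $w$ with $f(w)\ne0$ and $\kappa\alpha f(w)\ge0$. Since $\mu_0(w)\ge0$, the two terms on the left of (4) do not have opposite signs. Hence $|\alpha|/(q\delta)\le|\alpha f(w)|\le nt\Delta/\delta$, that is,
$$|\alpha|\le nq\,t\Delta.\tag{5}$$

*Step 3: rounding along $e_n$.* Let $p\in Q$ project to $\bar p$, and let $y=tx+(1-t)p\in K$. Then $\bar y=\bar z$. So the segment $[z,y]\subseteq K$ contains an integer point $z'$ with $y-z'\in[-1,1]e_n$. By (5) and (2),
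$$t\,h(x)\le h(y)\le h(z')+|\alpha|\le1+nq\,t\Delta\le(n+1)q\,t\Delta .$$
Dividing by $t$ completes the proof. □

It remains to find a lattice direction in which the projection is small. Let $C=K-K$, and let $\lambda_1\le\dots\le\lambda_n$ be its successive minima. That is, $\lambda_m$ is the least $\lambda$ such that $\lambda C$ contains $m$ linearly independent integer vectors. We use three classical facts (see [7, 13]).

- Minkowski's second theorem: $\lambda_1\cdots\lambda_n\operatorname{vol}(C)\le2^n$.
- The Brunn–Minkowski inequality, in the form $\operatorname{vol}(A-A)\ge2^d\operatorname{vol}(A)$ for a convex body $A\subseteq\mathbb R^d$.
- The centroid $o$ of $K$ satisfies $o-K\subseteq n(K-o)$, and hence $C\subseteq(n+1)(K-o)$.

**Lemma 3.2.** *If $1\leq m\leq n$ and $\lambda_m\le\dfrac1{m(n+1)S_{n-m}}$, then $h(x)\le2S_{n-m}$.*

*Proof.* Let $a_1,\dots,a_m\in\lambda_mC\cap\mathbb Z^n$ be linearly independent, and let $W$ be their span. Choose a linear map $\pi_W:\mathbb R^n\to\mathbb R^{n-m}$ with kernel $W$ and $\pi_W(\mathbb Z^n)=\mathbb Z^{n-m}$. Apply Lemma 2.2 to $\pi_W(Q)$ and the point $\pi_W((x+o)/2)$. We obtain $t\in[1/S_{n-m},1]$ and $p\in Q$ such that
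$$y=\tfrac t2x+\tfrac t2o+(1-t)p$$
has an integer image under $\pi_W$.

So $y+W$ contains an integer point $z$. After subtracting an integer combination of the $a_i$, we may assume $z=y+\sum_i\theta_ia_i$ with $|\theta_i|\le\frac12$. Then
$$z-y\in\frac{m\lambda_m}2\,C\subseteq\frac t{2(n+1)}\,C\subseteq\frac t2(K-o).$$
Thus $z=\frac t2x+\frac t2x'+(1-t)p$ for some $x'\in K$. It follows that $z\in K$ and $1\ge h(z)\ge t\,h(x)/2$. □

**Proposition 3.2 (Upper Bound).** *For $n\geq2$ we have $\Gamma(n,q)\le(n+1)^n(n!)^2\,qS_{n-1}$.*

*Proof.* We may assume $h(x)>2S_{n-2}$. By Lemma 3.2,
$$1/\lambda_m<m(n+1)S_{n-m}\qquad(m=2,\dots,n).\tag{6}$$
A nonzero integer vector in $\lambda_1C$ is primitive. After a unimodular transformation, we may assume that it is $e_n$. The Steiner symmetral of $C$ in direction $e_n$ contains the bipyramid with base $\pi C$ and apexes $\pm e_n/\lambda_1$. Therefore
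$$\operatorname{vol}(C)\ge\frac2{n\lambda_1}\operatorname{vol}(\pi C)\ge\frac{2^n}{n\lambda_1}\operatorname{vol}(\pi K).$$
By Minkowski's second theorem and (6),
$$\operatorname{vol}(\pi K)\le\frac n{\lambda_2\cdots\lambda_n}\le n\cdot n!\,(n+1)^{n-1}S_0S_1\cdots S_{n-2}.$$
Since $q^{n-1}S_0\cdots S_{n-2}\le s_1\cdots s_{n-1}=S_{n-1}$, Lemma 3.1 gives the result. □

*Proof of Theorem 3.1.* Combine Propositions 3.1 and 3.2. The inequality $n!\le((n+1)/2)^n$ gives $(n+1)^n(n!)^2\le((n+1)^3/4)^n\le n^{3n}$ for $n\ge2$. The asymptotic statements follow from the growth of $S_d$ noted in Section 2. □

## 4 The gap between $K$ and $K_I$ at infinity

When $K_I$ is not a polyhedron, an interior integer point does not keep $K$ within bounded distance of $K_I$.

**Example 4.1.** Let $\varphi(y)=\min\{1-y/2,\,2y\}$ and
$$K=\{(y,a,b)\in\mathbb R^3\mid0\le y\le2,\ b\ge0,\ -2\le a\le\sqrt{\varphi(y)\,b}\,\}.$$
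This convex set contains the $1$-anchor $[0,2]\times[-2,0]\times[0,2]$. Every point of $K_I$ satisfies $a\le\sqrt{b/2}$. However, $K$ contains the points $(2/5,\sqrt{4b/5},b)$, whose distance from $K_I$ tends to infinity with $b$.

This suggests comparing $K$ with dilates of $K_I$.

**Definition 4.1** ($\rho(K)$)**.** For a convex set $K$ with $K\cap\mathbb Z^n\neq\emptyset$, let
$$\rho(K)=\inf\Big\{\rho\ge1\ \Big|\ \sup_{x\in K}\operatorname{dist}(x,\rho K_I)<\infty\Big\}.$$

This quantity is invariant under integer translations and unimodular transformations.

**Theorem 4.1.** *Let $n\ge2$ and $q\geq1$. Every convex set $K\subseteq\mathbb R^n$ that contains a $q$-anchor satisfies $\rho(K)\le S_{n-2}$. Equality holds for some closed convex set $K$ that contains a $q$-anchor and has a closed integer hull.*

### 4.1 Upper bound for $\rho(K)$

The idea is that a sequence escaping from $\rho K_I$ must be unbounded in at least two lattice directions. Integrality costs nothing in those directions, and Lemma 2.2 handles the remaining ones.

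**Proposition 4.1 (Upper Bound).** *Let $n\geq2$, let $K\subseteq\mathbb R^n$ be a convex set containing a $q$-anchor $Q$, and let $\rho>S_{n-2}$. Then $K$ is within bounded distance of $\rho K_I$.*

*Proof.* We may assume $0\in\operatorname{int}(Q)$. Suppose that $x_k\in K$ and $\operatorname{dist}(x_k,\rho K_I)\to\infty$. By a diagonal argument, we may assume that $\langle c,x_k\rangle$ converges in $[-\infty,\infty]$ for every $c\in\mathbb Z^n$.

The vectors $c$ with a finite limit form a subgroup $A$, and $\mathbb Z^n/A$ is torsion-free. After a unimodular transformation we may thus assume $A=\mathbb Z^d\times\{0\}$. Write $x_k=(y_k,w_k)\in\mathbb R^d\times\mathbb R^{n-d}$. Then $y_k$ converges to some $y$, and
$$|\langle c,w_k\rangle|\to\infty\qquad\text{for all }c\in\mathbb Z^{n-d}\setminus\{0\}.\tag{7}$$
The sequence $x_k$ is unbounded, so $d<n$.

**Case 1:** $d=n-1$. We may assume $w_k\to+\infty$. Fix an integer $j\ge1$ and let $t_k=j/w_k$. Then $(je_n-t_kx_k)/(1-t_k)\to0$, so this point lies in $Q$ for large $k$. Hence $je_n\in K$. Therefore $\rho K_I$ contains the half-line $\mathbb R_{\geq0}e_n$, and $\operatorname{dist}(x_k,\rho K_I)\le\|y_k\|$ for large $k$. This is a contradiction.

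**Case 2:** $d\le n-2$. Here $1/\rho<1/S_d$. Apply part (2.) of Lemma 2.2 to $y$ and the projection of $Q$ to $\mathbb R^d$. The interior of this projection is the projection of $\operatorname{int}(Q)$. So there are $t\in(1/\rho,1)$ and $p=(p',p'')\in\operatorname{int}(Q)$ such that
$$z'=ty+(1-t)p'\in\mathbb Z^d.$$

Fix $\epsilon>0$, and consider the image of the uniform distribution on $[t-\epsilon,t+\epsilon]$ under the map $r\mapsto rw_k\bmod\mathbb Z^{n-d}$. Its Fourier coefficient at $c\ne0$ has absolute value at most $1/(\epsilon|\langle c,w_k\rangle|)$, which tends to zero by (7). By Weyl's criterion, these measures converge weakly to the uniform measure on the torus. In particular, for large $k$ they give positive mass to the $\epsilon$-neighborhood of $-(1-t)p''$.

Letting $\epsilon$ decrease slowly with $k$, we obtain $t_k\to t$ and $z_k''\in\mathbb Z^{n-d}$ such that
$$z_k''-t_kw_k\to(1-t)p''.$$
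Put $z_k=(z',z_k'')\in\mathbb Z^n$. Then
$$p_k:=\frac{z_k-t_kx_k}{1-t_k}\to p .$$
For large $k$ we have $p_k\in Q$ and $1/\rho<t_k<1$. Hence $z_k=t_kx_k+(1-t_k)p_k\in K$. Since $0\in K_I$, it follows that $z_k/t_k\in\rho K_I$. But $x_k-z_k/t_k=-(1-t_k)p_k/t_k$ is bounded, again a contradiction. □

### 4.2 Lower bound for $\rho(K)$

**Proposition 4.2 (Lower Bound).** *For all $n\ge3$ and $q\ge1$ there is a closed convex set $K\subseteq\mathbb R^n$ containing a $q$-anchor such that $K_I$ is closed and $\rho(K)\ge S_{n-2}$.*

*Proof.* Let $d=n-2$, $T=T_d$ and $S=S_d$. For $r>0$ and $b\ge0$, put $G(r,b)=r\log(1+b/r)$, and put $G(0,b)=0$. This is the perspective of a concave function, and it is continuous and concave on $\mathbb R^2_{\ge0}$. On $T\times\mathbb R_{\ge0}$ define
$$\Phi(y,b)=\min\big\{G(\ell(y),b),\ \sqrt{y_1b},\ \dots,\ \sqrt{y_db}\,\big\}.$$
The function $\Phi$ is continuous, concave, nonnegative and nondecreasing in $b$. It vanishes when $y\in\operatorname{bd}(T)$. Let
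$$K=\{(y,a,b)\mid y\in T,\ b\ge0,\ -2\le a\le\Phi(y,b)\}.$$
This closed convex set contains the $q$-anchor $T\times[-2,0]\times[0,2]$. Since $\Phi=O(\sqrt b)$, its recession cone is $\mathbb R_{\ge0}e_n$. A closed convex set with a rational polyhedral recession cone has a closed integer hull [6, Corollary 2.1], so $K_I$ is closed.

By Lemma 2.3, every integer point of $K$ satisfies $b\geq0$ and $a\le\frac1S\log(1+Sb)$. These conditions define a convex set, so they hold on $K_I$. Suppose that $\rho\ge1$ and that $K$ is within distance $R$ of $\rho K_I$. Then every point of $K$ satisfies
$$a\le R+\frac\rho S\log\big(1+S(b+R)\big).$$
On the other hand, for fixed $y\in\operatorname{int}(T)$ we have $\Phi(y,b)=\ell(y)\log b+O(1)$ as $b\to\infty$. Hence $\rho\ge S\,\ell(y)$. Letting $y\to0$ gives $\rho\ge S$. □

*Proof of Theorem 4.1.* Combine Propositions 4.1 and 4.2. For $n=2$, any $q$-anchor attains the value $S_0=1$. □

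Proposition 4.1 recovers the thinness statement of [6]. Let $K$ be closed and convex with an interior integer point, and let $K_I$ be a polyhedron with recession cone $D$. Every dilate of $K_I$ is within bounded distance of $D$, and hence so is $K$. Thus $D$ is the recession cone of $K$. Moreover, a linear function is unbounded below on $K$ exactly when it is negative somewhere on $D$, which is the definition of thinness.

## 5 Remarks

The hypothesis $\operatorname{int}(K)\cap\mathbb Z^n\ne\emptyset$ of [6] makes each of the three gaps finite for a given $K$ and anchor. It does not give constants that depend only on the dimension. Indeed, the lower bounds in Theorems 2.1 and 3.1, and in Theorem 4.1 for $n\ge3$, tend to infinity with $q$. For fixed $n$, the three worst cases have orders $q^{2^n-1}$, $q^{2^{n-1}}$ and $q^{2^{n-2}-1}$, respectively.

The constants in Theorems 2.1 and 4.1 are exact, but we have not determined $\Gamma(n,q)$ exactly. On the examples of Proposition 3.1, Lemma 3.1 is sharp up to a factor $O(n)$. The remaining loss comes from the choice of the projection. It would be interesting to know whether $\Gamma(n,1)=O(S_{n-1})$.
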